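\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\title{The Round Complexity of Consensus Planning\\ with Primal, Dual, and Proximal Agents}
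\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In consensus planning, a coordinator aligns several optimization systems on a common plan in $\R^n$ by polling them in rounds. Primal agents return subgradients, dual agents return best responses to prices, and proximal agents solve regularized subproblems. The protocol of Maggiar, Dicker, and Mahoney accepts any mix of the three, but requires strongly convex dual agents. This excludes the linear programs that motivate the dual interface. In this paper, we determine the cost of coordination without that requirement. With $D$ dual agents, a cutting-plane protocol reaches high accuracy $\varepsilon$ in $O(n(D+1)\log(1/\varepsilon))$ rounds, and the number of other agents matters only inside the logarithm. Our main result is that the factor $D$ is necessary, even though all agents are polled simultaneously. For $2\le D\le\sqrt n/(50\log n)$, every deterministic protocol needs $\Omega(nD\log(1/\varepsilon)/\log n)$ rounds. We also show that randomized protocols need $\Omega(n\min\{D^{1/4},n^{1/3}\})$ rounds. In particular, finding a common point of many polytopes takes polynomially more rounds with linear optimization oracles than with projections.
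\end{abstract}

\section{Introduction}

\paragraph{Consensus Planning.}
Large organizations split their decisions among systems that were built separately and are expensive to run. A consensus planning protocol reconciles these systems without opening them. In each round, a coordinator sends one query to every agent and collects the answers. Since the agents work concurrently, the number of rounds governs the time needed to reach an agreement.

The form of the queries is dictated by the agents. \citet{MDM} identified three interfaces found in practice, called primal, dual, and proximal, and gave a protocol (3ACP) that accommodates any combination of them. They proved an $O(1/k)$ rate when primal agents are smooth and dual agents are strongly convex, and a linear rate when all agents have both properties.

\paragraph{Problem.}
One of their reasons for mixing interfaces is that a system built as a linear program cannot take a quadratic penalty. Such a system can respond to prices, but it is not strongly convex, so their guarantees do not cover it. They also leave unsettled how the interfaces compare: their experiments favor proximal agents and give no clear ranking of primal and dual ones. This leads to two questions. How many rounds does consensus take for general convex agents? Does the answer depend on the interfaces?

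There are good reasons to expect that it does not. Optimization and separation are equivalent for convex sets. For a single set, or for the intersection of two, nearly $n$ calls to either kind of oracle suffice. With $D$ dual agents there are $nD$ prices to find, but a round also brings $D$ answers. One might therefore hope for about $n$ rounds in all cases.

\paragraph{Main contributions.}
We show that this hope fails. Primal and proximal agents can be added almost for free, whereas each dual agent costs about $n$ further rounds. For up to $\sqrt n/(50\log n)$ dual agents, we determine the deterministic round complexity within a factor $O(\log n)$, at every sufficiently high accuracy. For randomized protocols we prove a weaker bound that still grows polynomially in $D$. All the hard agents are linear programs. The upper bound adapts known cutting-plane techniques, and the lower bounds are the new results.

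\section{Background}

\subsection{Consensus Problem}

A set $\cM$ of $M$ agents holds closed proper convex functions $g_i:\R^n\to\R\cup\{+\infty\}$. The problem is
\begin{align}
g^\star=\min_{x_i,z}\ \sum_{i\in\cM}g_i(x_i)\quad\text{s.t. } x_i=z,\ \forall i\in\cM.\label{eq:problem}
\end{align}
Norms are Euclidean, logarithms are natural, $B(R)$ is the ball of radius $R$ about the origin, and $g^*$ is the convex conjugate of $g$. As in \citet{MDM}, we measure both the objective error and the disagreement.

\begin{definition}
Plans $\bar z$ and $(\bar x_i)_{i\in\cM}$ form an \emph{$\varepsilon$-consensus} if
\[
\Big|\sum_{i\in\cM}g_i(\bar x_i)-g^\star\Big|\le\varepsilon
\qquad\text{and}\qquad
\sum_{i\in\cM}\nm{\bar x_i-\bar z}\le\varepsilon .
\]
\end{definition}

\subsection{Agents}

We write $\cM=\cP\cup\cD\cup\cX$ and $D=|\cD|$.
\begin{description}
\item[Primal Agents ($i\in\cP$):] Given a plan $z$, return an element of $\partial g_i(z)$.
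\item[Dual Agents ($i\in\cD$):] Given a price $\lambda$, return a minimizer of $g_i(x)-\ip{\lambda}{x}$, that is, an element of $\partial g_i^*(\lambda)$.
\item[Proximal Agents ($i\in\cX$):] Given $z$, $\lambda$, and $\rho>0$, return the minimizer of $g_i(x)-\ip{\lambda}{x}+\frac\rho2\nm{x-z}^2$.
\end{description}
We say that an agent \emph{holds} a set if $g_i$ is its indicator function. The dual interface is then linear optimization over the set, and the proximal interface is projection. When several answers are valid, the agent selects one by a fixed rule, which is part of the instance.

A \emph{protocol} sends at most one query to each agent per round. The queries may differ between agents and may depend arbitrarily on all earlier answers. We put no limit on the coordinator's computation or memory, and we make no span assumption on its queries or output. Examples are 3ACP, ADMM, dual ascent, bundle methods, and Dantzig--Wolfe decomposition.

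\subsection{Previous Work}

Minimizing one convex function with a subgradient oracle takes $\Theta(n\log(1/\varepsilon))$ calls at high accuracy \citep{NY}. The upper bound carries over to rounds with any number of primal agents, since their subgradients can be added. Optimization and separation are polynomially equivalent \citep{GLS}, and \citet{LSW} optimize over the intersection of two sets with $\tilde O(n)$ calls to their optimization oracles. \citet{HWP} study one first-order oracle combined with one linear optimization oracle. \citet{MARA} study the recovery of plans from price-directed agents.

For a sum of many terms, \citet{DJLPY} use a total number of subgradient calls that is nearly linear in the sum of the terms' dimensions, and \citet{GLPSWY} extend this to weighted totals. These methods call one oracle at a time, and they leave open whether the calls can be made concurrently.

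Lower bounds for parallel convex optimization \citep{Nem94,BJLLS} allow polynomially many calls to one oracle per round. They necessarily stay below the sequential bound of order $n\log(1/\varepsilon)$. We know of no earlier lower bound on the rounds of consensus that exceeds this order.

Our proofs use several known ideas. The chain of hidden vectors comes from \citet{Nem94}. Answers orthogonal to past queries, and recursion on smaller scales, are standard in resisting oracles \citep{NY}. Answering as a ball, so as to leave a wide gap between inner and outer approximations, follows \citet{BF}. The randomized proof reads hidden bits in an order set by the query, as in \citet{BGP} and \citet{Pok}, and uses the polynomial codes of \citet{KS}. The new step is to make delays of order $n$ at different agents add up, with only a polynomial loss in accuracy.

\section{Algorithm}

\subsection{Derivation}

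A proximal agent called with zero price and a large penalty returns, in effect, the gradient of a close approximation of $g_i$, its Moreau envelope. It can therefore be treated like a primal agent. Only the dual agents need prices of their own, which leads to the saddle-point problem
\[
\min_z\ \max_{(\lambda_i)_{i\in\cD}}\ \sum_{i\in\cP\cup\cX}g_i(z)+\sum_{i\in\cD}\big(\ip{\lambda_i}{z}-g_i^*(\lambda_i)\big)
\]
in dimension $n(D+1)$. We solve it by the center-of-gravity method and recover plans with the accuracy certificates of \citet{NOR}. \citet[Section 2]{HWP} use the same approach for two oracles.

\subsection{Formulation}

Algorithm~\ref{alg} takes a radius $R$, a penalty $\rho$, and a number of rounds $K$.

\begin{algorithm}[htbp]
\caption{Cutting-Plane Consensus Planning}\label{alg}
\begin{algorithmic}
\State Let $Q^1=Q:=B(R)\times B(2R)^{D}$.
\For{$k=1,\dots,K$}
\State Let $w^k=(z^k,(\lambda_i^k)_{i\in\cD})$ be the centroid of $Q^k$.
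\State For $i\in\cP$: send $z^k$, receive $\lambda_i^k$, and set $x_i^k=z^k$.
\State For $i\in\cD$: send $\lambda_i^k$ and receive $x_i^k$.
\State For $i\in\cX$: send $(z^k,0,\rho)$, receive $x_i^k$, and set $\lambda_i^k=\rho(z^k-x_i^k)$.
\State Set $F^k=\big(\sum_{i\in\cM}\lambda_i^k,\ (x_i^k-z^k)_{i\in\cD}\big)$ and $Q^{k+1}=\{w\in Q^k:\ip{F^k}{w^k-w}\ge0\}$.
\EndFor
\State Choose convex weights $\alpha$ minimizing $\max_{w\in Q}\sum_k\alpha_k\ip{F^k}{w^k-w}$.
\State Return $\bar z=\sum_k\alpha_kz^k$ and $\bar x_i=\sum_k\alpha_kx_i^k$.
\end{algorithmic}
\end{algorithm}

\subsection{Comments}

The algorithm uses no function values. Each plan $\bar x_i$ is an average of plans at which agent $i$ has finite cost, so it satisfies that agent's own constraints. We use exact centroids because only rounds are counted here. Certificates for computationally efficient cutting-plane methods are discussed by \citet{NOR}.

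\section{Round Complexity}

\subsection{Overview of Results}

Table~\ref{tab} summarizes the results. We give the upper bound in Section~\ref{sec:upper}, the matching deterministic lower bound in Section~\ref{sec:det}, and the randomized lower bound in Section~\ref{sec:rand}.

\begin{table}[htbp]
\caption{Rounds needed for an $\varepsilon$-consensus when $\varepsilon\le n^{-12}$, $R=2n$, and $M$ is polynomial in $n$.}\label{tab}
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Dual agents}&\textbf{Protocols}&\textbf{Lower bound}&\textbf{Upper bound}\\
\midrule
none&deterministic&$\Omega(n\log\frac1\varepsilon)$ (classical)&$O(n\log\frac1\varepsilon)$\\[2pt]
$2\le D\le\sqrt n/(50\log n)$&deterministic&$\Omega(nD\log\frac1\varepsilon/\log n)$&$O(nD\log\frac1\varepsilon)$\\[2pt]
$D$ above a constant&randomized&$\Omega(n\min\{D^{1/4},n^{1/3}\})$&$O(nD\log\frac1\varepsilon)$\\
\bottomrule
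\end{tabular}
\end{table}

\subsection{Preliminaries and Assumptions}

We assume only that a saddle point exists and that a bound on the scale of the problem is known.

\begin{assumption}\label{ass}
For a known $R\ge1$, there are $z^\star\in B(R)$ and $\lambda_i^\star\in\partial g_i(z^\star)\cap B(R)$ with $\sum_{i\in\cM}\lambda_i^\star=0$. The functions of primal agents are finite, and their subgradients on $B(R)$ have norm at most $R$. The domains of dual agents lie in $B(R)$.
\end{assumption}

\subsection{Upper Bound}\label{sec:upper}

\begin{theorem}[Convergence of Algorithm~\ref{alg}]\label{thm:upper}
Let Assumption~\ref{ass} hold and let $0<\varepsilon\le1$. With $\rho=2MR^2/\varepsilon$, Algorithm~\ref{alg} returns an $\varepsilon$-consensus after
\[
K=\Big\lceil 3n(D+1)\log\frac{96M^3R^4}{\varepsilon^2}\Big\rceil
\]
rounds.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

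\subsection{Deterministic Lower Bound}\label{sec:det}

The core of the argument is a game. In each round, a deterministic rule looks at all points produced so far and sends a price in $\R^n$ to each of $D$ agents. An adversary then produces one point for each agent. The next proposition shows that the adversary can keep the agents' points apart for about $nD$ rounds, while leaving room for a common plan.

\begin{proposition}\label{prop:pass}
Let $n\ge2$ and $2\le D\le\sqrt n/(50\log n)$, and set $\eta=n^{-2}$. Against any deterministic rule, the adversary can play $(D-1)\lfloor n/8\rfloor$ rounds so that the following holds. Let $V_i$ be the set of points produced for agent $i$. Then $V_i\subset B(n)$, and there are $z^\circ,\lambda_1,\dots,\lambda_D\in B(n)$ with $\sum_i\lambda_i=0$ such that:
\begin{enumerate}
\item[(a)] if $v$ is produced for agent $i$ in response to the price $p$, and $v'$ is produced for agent $i$ later, then $\ip{p}{v'}\le\ip{p}{v}$;
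\item[(b)] if $v$ is produced in response to $p$, then $\ip{p}{z^\circ}+\eta\nm{p}\le\ip{p}{v}$;
\item[(c)] $\ip{\lambda_i}{v-z^\circ}\le-\eta$ for all $i$ and all $v\in V_i$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:pass}.\end{proof}

Repeating the game on smaller and smaller scales of plans and prices gives our main result.

\begin{theorem}[Each Dual Agent Costs $n$ Rounds]\label{thm:det}
Let $n\ge2$, $2\le D\le\sqrt n/(50\log n)$, and $0<\varepsilon\le n^{-12}$. For every deterministic protocol that uses at most
\[
(D-1)\Big\lfloor\frac n8\Big\rfloor\Big\lfloor\frac{\log(1/\varepsilon)}{12\log n}\Big\rfloor
\]
rounds, there are $D$ dual agents with polyhedral costs, satisfying Assumption~\ref{ass} with $R=2n$, on which it does not return an $\varepsilon$-consensus. This remains true if the agents also report their optimal values.
\end{theorem}
\begin{proof}See Appendix~\ref{app:det}.\end{proof}

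Primal and proximal agents with zero cost can be added to these instances. Theorems~\ref{thm:upper} and~\ref{thm:det} therefore agree within a factor $O(\log n)$ for every mix with $M\le1/\varepsilon$ and $D$ in the stated range. A single play of the game already gives a statement about feasibility.

\begin{corollary}[Intersection of Polytopes]\label{cor:poly}
Let $n$ and $D$ be as in Theorem~\ref{thm:det}, and let $D$ agents hold polytopes in $B(2n)$ with a common point. If the agents are dual, every deterministic protocol needs more than $(D-1)\lfloor n/8\rfloor$ rounds in the worst case to reach an $n^{-7}$-consensus. If they are proximal, $O(n\log n)$ rounds suffice.
\end{corollary}
\begin{proof}See Appendix~\ref{app:poly}.\end{proof}

At the largest admissible $D$, the two bounds are $\Omega(n^{3/2}/\log n)$ and $O(n\log n)$.

\begin{remark}
The answers in that proof are also valid for the polytopes $\conv V_i$, which have no common point, so the lower bound applies to deciding feasibility as well. The two cases are distinguished by the minimum of $\sum_ig_i^*(\lambda_i)$ over $\lambda_i\in B(n)$ with $\sum_i\lambda_i=0$, which is either $0$ or at most $-D\eta$. The method of \citet{DJLPY} approximates such a minimum with $\tilde O(nD)$ calls in total. For this task, a deterministic coordinator thus gains only logarithmic factors in the worst case by polling all agents at once instead of one at a time.
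\end{remark}

\subsection{Randomized Lower Bound}\label{sec:rand}

The adversary of Proposition~\ref{prop:pass} builds the agents after seeing the queries. A different construction, fixed in advance, shows that the separation between interfaces survives randomization.

\begin{theorem}[Randomized Protocols]\label{thm:rand}
There are absolute constants $c,C>0$ such that the following holds for all $n,D\ge C$. For every randomized protocol that uses at most $c\,n\min\{D^{1/4},n^{1/3}\}$ rounds, there are $D$ dual agents, holding polytopes in $[-1,1]^n$ with a common point, on which it returns a $(1/n)$-consensus with probability at most $1/10$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rand}.\end{proof}

For $D=\lceil n^{4/3}\rceil$ this gives $\Omega(n^{4/3})$ rounds, while proximal access to the same polytopes needs $O(n\log n)$.

\section{Practical Considerations}

\subsection{Choice of Interface}

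Without smoothness or strong convexity, the worst-case number of rounds is governed by the number of dual agents. In the range of Theorem~\ref{thm:det}, rebuilding all but a few of them with a primal or proximal interface saves a factor of about $D$. A wrapper that imitates a proximal agent through repeated price queries cannot deliver this saving, because the wrapper and the coordinator together still form a protocol for dual agents.

\subsection{Several Prices per Round}

If each agent can process $b$ prices in a round, one such round can be simulated by $b$ ordinary ones. All our lower bounds therefore continue to hold after division by $b$.

\section{Example: A Relay of Linear Programs}

We describe informally the instance behind Proposition~\ref{prop:pass}, ignoring logarithms. A plan is $z=(x_1,\dots,x_{D-1},y)$. The solution has a hidden unit vector $u_t$ in block $x_t$, and has $y=0$, which the last agent enforces. Agent $t$ is responsible for revealing $u_t$ once $u_{t-1}$ is known.

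When its turn comes, agent $t$ stalls for $N\approx n/8$ rounds. It offers plans whose $y$-blocks $y_1,\dots,y_N$ are orthonormal and orthogonal to the prices it has received during its turn. These plans are as attractive as the solution, but no average of them has $y=0$, since $\sigma=\sum_jy_j$ has inner product $1$ with each.

The difficulty is that the coordinator has been polling agent $t$ long before its turn, and could use those early answers to cancel the $y_j$. Before its turn, the agent therefore answers in the $y$-block as a ball of radius $n^{-1/2}$. This radius is large enough to hide random unit vectors, which have inner product about $n^{-1/2}$ with each of polynomially many directions. It is also small enough that the early answers have inner product only about $n^{-1/2}$ with $\sigma$. Each agent thus leaks about $n^{-1/2}$, and the leaks add along the relay, so about $\sqrt n$ agents can stall one after another.

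\section{Conclusion}

For general convex agents, the three interfaces are not interchangeable. Deterministic consensus planning takes about $n$ rounds per dual agent, and almost none per additional primal or proximal agent. Three gaps remain. Our deterministic bounds differ by a factor $\log n$. They match only up to about $\sqrt n$ dual agents. For randomized protocols with few agents, we have only placed the dependence on $D$ between $D^{1/4}$ and $D$.

\begin{thebibliography}{99}
\bibitem[B\'ar\'any and F\"uredi(1987)]{BF} I.~B\'ar\'any and Z.~F\"uredi. Computing the volume is difficult. \emph{Discrete Comput. Geom.}, 2, 1987.
\bibitem[Braun et~al.(2017)]{BGP} G.~Braun, C.~Guzm\'an, and S.~Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. \emph{IEEE Trans. Inform. Theory}, 63, 2017.
\bibitem[Bubeck et~al.(2019)]{BJLLS} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. In \emph{NeurIPS}, 2019.
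\bibitem[Dong et~al.(2022)]{DJLPY} S.~Dong, H.~Jiang, Y.~T. Lee, S.~Padmanabhan, and G.~Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.
\bibitem[Ghadiri et~al.(2024)]{GLPSWY} M.~Ghadiri, Y.~T. Lee, S.~Padmanabhan, W.~Swartworth, D.~P. Woodruff, and G.~Ye. Improving the bit complexity of communication for distributed convex optimization. In \emph{STOC}, 2024. arXiv:2403.19146.
\bibitem[Gr\"otschel et~al.(1988)]{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Gr\"unbaum(1960)]{Gru} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10, 1960.
\bibitem[Halbey et~al.(2026)]{HWP} J.~Halbey, K.~Welzel, and S.~Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315, 2026.
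\bibitem[Kautz and Singleton(1964)]{KS} W.~Kautz and R.~Singleton. Nonrandom binary superimposed codes. \emph{IEEE Trans. Inform. Theory}, 10, 1964.
\bibitem[Lee et~al.(2015)]{LSW} Y.~T. Lee, A.~Sidford, and S.~C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In \emph{FOCS}, 2015.
\bibitem[Maggiar et~al.(2024)]{MDM} A.~Maggiar, L.~Dicker, and M.~W. Mahoney. Consensus planning with primal, dual, and proximal agents. arXiv:2408.16462, 2024.
\bibitem[Nemirovski(1994)]{Nem94} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 10, 1994.
\bibitem[Nemirovski et~al.(2010)]{NOR} A.~Nemirovski, S.~Onn, and U.~G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.}, 35, 2010.
\bibitem[Nemirovski and Yudin(1983)]{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
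\bibitem[Parshakova et~al.(2025)]{MARA} T.~Parshakova, Y.~Bai, G.~van Ryzin, and S.~Boyd. Multiple approximate-response agents (MARA): Fast near-optimal primal recovery for distributed optimization. arXiv:2503.12221, 2025.
\bibitem[Pokutta(2026)]{Pok} S.~Pokutta. Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $d=n(D+1)$. By the minimax theorem, the weights chosen by the algorithm satisfy
\[
\delta:=\max_{w\in Q}\sum_k\alpha_k\ip{F^k}{w^k-w}=\max_{w\in Q}\min_k\ip{F^k}{w^k-w}.
\]

\paragraph{Bound on $\delta$.}
For $i\in\cX$, the map from $z^k$ to $\lambda_i^k$ is the gradient of a Moreau envelope. It is $\rho$-Lipschitz and takes the value $\lambda_i^\star$ at $z^\star+\lambda_i^\star/\rho$, so $\nm{\lambda_i^k}\le2R(1+\rho)$. The other agents have $\nm{\lambda_i^k}\le2R$. Since $\rho\ge2$, we get $\nm{F^k}\le4MR\rho$. The diameter of $Q$ is at most $6MR$, so each function $\ip{F^k}{\cdot}$ varies over $Q$ by at most
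\[
V:=24M^2R^2\rho=48M^3R^4/\varepsilon .
\]

Suppose $\delta>0$, so that no $F^k$ vanishes, and let $w^\circ$ attain the max-min. Then $Q^{K+1}$ contains $w^\circ+(\delta/V)(Q-w^\circ)$. A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume \citep{Gru}. Hence $(\delta/V)^d\le(1-1/e)^K\le e^{-K/3}$. By the choice of $K$, we have $\delta\le\varepsilon/2$ in all cases.

\paragraph{Recovery of the plans.}
Each interface yields $\lambda_i^k\in\partial g_i(x_i^k)$. For $w=(z^\star,(\lambda_i)_{i\in\cD})\in Q$,
\[
\ip{F^k}{w^k-w}=\sum_{i\in\cM}\ip{\lambda_i^k}{x_i^k-z^\star}+\sum_{i\in\cX}\rho\nm{x_i^k-z^k}^2-\sum_{i\in\cD}\ip{\lambda_i}{x_i^k-z^k},
\]
and the first sum is at least $\sum_ig_i(x_i^k)-g^\star$. Let $\Delta=\sum_ig_i(\bar x_i)-g^\star$ and $\nu=\sum_i\nm{\bar x_i-\bar z}$. We average with the weights $\alpha$, apply Jensen's inequality, maximize over $\lambda_i\in B(2R)$, and use $\rho a^2\ge2Ra-R^2/\rho$. This gives
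\[
\Delta+2R\nu\le\delta+MR^2/\rho\le\varepsilon .
\]
The saddle point gives $\Delta\ge\sum_i\ip{\lambda_i^\star}{\bar x_i-z^\star}=\sum_i\ip{\lambda_i^\star}{\bar x_i-\bar z}\ge-R\nu$. Therefore $R\nu\le\varepsilon$ and $|\Delta|\le\varepsilon$.\qed

\subsection{Proof of Proposition~\ref{prop:pass}}\label{app:pass}

\paragraph{Parameters.}
The hypothesis on $D$ forces $n\ge10^5$. Let $H=D-1$, $N=\lfloor n/8\rfloor$, and $k=\lfloor n/(2D)\rfloor\ge n/(4D)$. Write a plan as $z=(x_1,\dots,x_H,y)$, with $x_t\in\R^k$ and $y$ of dimension $n-Hk\ge n/2$. Write a price as $p=(p_1,\dots,p_H,p_y)$ in the same way. For a vector $a$, let $\hat a=a/\nm a$, with $\hat0=0$. Thus $\hat p_t$ denotes the normalized block $p_t$. Set
\[
r_x^2=\frac{6\log n}{k},\qquad r_y^2=\frac{24\log n}{n},\qquad\theta=2r_x^2+r_y^2\sqrt N .
\]
Then $r_x^2,r_y^2\le1/4$, and
\begin{align}
D\theta\le\frac{48D^2\log n}{n}+\frac{9D\log n}{\sqrt n}\le\frac14.\label{eq:theta}
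\end{align}

A \emph{random sign vector} of a $d$-dimensional subspace is $u=d^{-1/2}\sum_l\pm b_l$, where $(b_l)$ is an orthonormal basis and the signs are independent and uniform. It has norm $1$. By Hoeffding's lemma, for $\nm a\le1$ and $\xi\in\R$,
\begin{align}
\mathbb E\exp(\xi\ip ua)\le\exp(\xi^2/(2d)).\label{eq:mgf}
\end{align}

\paragraph{The adversary.}
The game has $H$ stages of $N$ rounds each. A unit vector $u_t\in\R^k$ is fixed at the end of stage $t$. Suppose agent $i$ receives the price $p$ in round $j$ of stage $t$. The adversary produces $v=w+\eta\hat p$, where
\[
w=(u_1,\dots,u_{t-1},\ r_x\hat p_t,\dots,r_x\hat p_H,\ w_y),\qquad
w_y=\begin{cases}r_y\hat p_y,&t<i\le H,\\ y_{t,j},&i=t,\\0,&i<t\text{ or }i=D.\end{cases}
\]
Let $\sigma_t=\sum_{j=1}^Ny_{t,j}$. The vectors $y_{t,j}$ and $u_t$ are chosen to satisfy three conditions.
\begin{enumerate}
\item[(i)] $y_{t,j}$ is a unit vector. It is orthogonal to $y_{t,1},\dots,y_{t,j-1}$, and to the $y$-blocks of the first $j$ prices sent to agent $t$ in stage $t$.
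\item[(ii)] For every price $p$ sent to agent $t$ before stage $t$, we have $|\ip{y_{t,j}}{\hat p_y}|\le r_y$ for all $j$, and $|\ip{\sigma_t}{\hat p_y}|\le r_y\sqrt N$.
\item[(iii)] For every price $p$ sent to any agent in stages $1,\dots,t$, we have $|\ip{u_t}{\hat p_t}|\le r_x$.
\end{enumerate}

\paragraph{These choices exist.}
Suppose the play before stage $t$ is fixed. Condition (i) confines $y_{t,j}$ to a subspace of dimension at least $n/2-2N\ge n/4$. Play stage $t$ with each $y_{t,j}$ drawn as a random sign vector of that subspace. This experiment has finitely many outcomes, and the prices appearing in (ii) do not depend on the outcome.

Apply \eqref{eq:mgf} conditionally on the past, and iterate it in the case of $\sigma_t$. Each inequality in (ii) then fails with probability at most $2\exp(-nr_y^2/8)=2n^{-3}$. There are at most $DN(N+1)\le n^{5/2}$ such inequalities, so some outcome satisfies them all. Since the rule is deterministic, the adversary can play that outcome.

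At the end of the stage, (iii) consists of at most $D^2N\le n^2$ inequalities. A random sign vector of $\R^k$ violates each with probability at most $2\exp(-kr_x^2/2)=2n^{-3}$. Hence $u_t$ exists.

\paragraph{Properties (a) and (b).}
Let $z^\circ=(u_1,\dots,u_H,0)$. Consider a price $p$ sent to agent $i$ in stage $t$, with its vector $w$. Let $w'$ be either the corresponding vector of a later round for agent $i$, or $z^\circ$. We compare $\ip p{w'}$ with $\ip pw$ block by block.
\begin{itemize}
\item In a block $l<t$, both vectors equal $u_l$.
\item In a block $l\ge t$, $w$ contributes $r_x\nm{p_l}$. The block of $w'$ has norm at most $r_x$ or equals $u_l$. By (iii), it contributes no more.
\item If $t<i\le H$, the $y$-block of $w$ contributes $r_y\nm{p_y}$. That of $w'$ has norm at most $r_y$ or equals some $y_{i,j}$. By (ii), it contributes no more.
\item If $i=t$, both $y$-blocks contribute $0$ by (i). If $i<t$ or $i=D$, both are zero.
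\end{itemize}
So $\ip p{w'}\le\ip pw$. The term $\eta\hat p$ adds $\eta\nm p$, and no vector of norm at most $\eta$ adds more. This proves (a) and (b). All produced points, and $z^\circ$, have norm at most $\sqrt D+\eta\le n$.

\paragraph{Property (c).}
Let $G_0=0$ and $G_t(z)=1-\ip{u_t}{x_t}$ for $1\le t\le H$. Define the affine functions
\[
\psi_i=G_i-G_{i-1}-\ip{\sigma_i}{y}-\frac{G_H}{D}\quad(1\le i\le H),\qquad
\psi_D=\sum_{t=1}^H\ip{\sigma_t}{y}-\frac{G_H}{D}.
\]
They sum to zero and vanish at $z^\circ$. Hence $\psi_i(z)=\ip{\lambda_i}{z-z^\circ}$ with $\sum_i\lambda_i=0$ and $\nm{\lambda_i}\le3+D\sqrt N\le n$.

Let $w$ belong to agent $i$ in stage $t$. Then $G_l(w)=0$ for $l<t$, and $|G_l(w)-1|\le r_x^2$ for $l\ge t$ by (iii). For $i\le H$ it follows that
\[
G_i(w)-G_{i-1}(w)-\ip{\sigma_i}{w_y}\le
\begin{cases}
2r_x^2+r_y^2\sqrt N,&t<i,\text{ by (ii)},\\
(1+r_x^2)-1,&t=i,\text{ by (i)},\\
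0,&t>i.
\end{cases}
\]
Each of these bounds is at most $\theta$. For $i=D$ we have $w_y=0$. In every case $G_H(w)\ge3/4$, so \eqref{eq:theta} gives $\psi_i(w)\le\theta-3/(4D)\le-1/(2D)$. Finally, $\psi_i(v)\le-1/(2D)+n\eta\le-\eta$.\qed

\subsection{Proof of Theorem~\ref{thm:det}}\label{app:det}

Let $L=\lfloor\log(1/\varepsilon)/(12\log n)\rfloor\ge1$, $\eta=n^{-2}$, and $\kappa=n^{-5}$. Extend the protocol arbitrarily so that it is defined on every sequence of answers and uses all its rounds. We build two instances that give it the same answers and have no common $\varepsilon$-consensus.

\paragraph{Construction.}
We play the game of Proposition~\ref{prop:pass} in $L$ passes, numbered $\ell=0,\dots,L-1$. Denote the sets and vectors obtained in pass $\ell$ by $V_i^\ell$, $z^\ell$, and $\lambda_i^\ell$. For a price $p$ of agent $i$, define
\[
p^{(0)}=p,\qquad p^{(\ell+1)}=\frac{p^{(\ell)}-\lambda_i^\ell}{\kappa},\qquad
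A_i^\ell(p)=\sum_{j<\ell}\kappa^{2j}\Big(\ip{p^{(j)}}{z^j}-\frac\eta2\Big).
\]
Both $p^{(\ell)}$ and $A_i^\ell(p)$ are affine in $p$ and are determined before pass $\ell$ begins.

When agent $i$ receives $p$ during pass $\ell$, we hand $p^{(\ell)}$ to the adversary, who produces a point $v$. We append the affine function
\begin{align}
p\mapsto A_i^\ell(p)+\kappa^{2\ell}\ip{p^{(\ell)}}{v}\label{eq:piece}
\end{align}
to a list kept for agent $i$. The agent takes the earliest function in its list that is maximal at the received price, and answers with its gradient and, if required, its value. The prices handed to the adversary are a deterministic function of the points it has produced, so the proposition applies to each pass.

After the last pass, fix a unit vector $e_1$ and a sign. Append \eqref{eq:piece} with $\ell=L$ and $v=\pm e_1$ to every list. Let $h_i$ be the maximum of the functions in list $i$, and set $g_i=h_i^*$, so that $g_i^*=h_i$. The gradient of \eqref{eq:piece} is $\sum_{j<\ell}\kappa^jz^j+\kappa^\ell v\in B(2n)$. Hence $g_i$ is polyhedral with domain in $B(2n)$. The two signs give the two instances. In both, the selection rule is to use the earliest maximal function of the complete list.

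By construction $h_i=h_i^0$, where $h_i^L(p)=\pm\ip p{e_1}$ and, for $\ell<L$,
\[
h_i^\ell(p)=\max\Big\{\max_{v\in V_i^\ell}\ip pv,\ f_i^\ell(p)\Big\},\qquad
f_i^\ell(p)=\ip p{z^\ell}-\frac\eta2+\kappa^2h_i^{\ell+1}\Big(\frac{p-\lambda_i^\ell}{\kappa}\Big).
\]

\paragraph{The answers are valid.}
We show by backward induction that $|h_i^\ell(p)|\le2n\nm p$. This is clear for $\ell=L$. If it holds for $\ell+1$, then
\begin{align}
\Big|f_i^\ell(p)-\ip p{z^\ell}+\frac\eta2\Big|\le2n\kappa\nm{p-\lambda_i^\ell}.\label{eq:f}
\end{align}
Since $2n^2\kappa\le\eta/2$ and $2n\kappa\le\eta$, this implies
\begin{align}
f_i^\ell(p)\le\ip p{z^\ell}+\eta\nm p\le2n\nm p.\label{eq:fupper}
\end{align}
As $V_i^\ell$ is a nonempty subset of $B(n)$, the induction step follows.

Now let $p$ be a price received in pass $\ell$, and let $v$ be the point it produced. By (a), no function appended later in that pass exceeds \eqref{eq:piece} at $p$. The functions appended after that pass have maximum $A_i^\ell(p)+\kappa^{2\ell}f_i^\ell(p^{(\ell)})$ at $p$. By \eqref{eq:fupper} and (b), this does not exceed \eqref{eq:piece} either. The earliest maximal function at $p$ is therefore the same in the complete list as it was at the time of the query. Both instances thus give exactly the answers that the protocol saw.

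\paragraph{The solutions are sharp.}
Suppose $\nm{p-\lambda_i^\ell}\le2n\kappa$. By (c) and \eqref{eq:f}, for $v\in V_i^\ell$,
\[
\ip p{v-z^\ell}\le-\eta+4n^2\kappa\le-\frac\eta2-4n^2\kappa^2\le f_i^\ell(p)-\ip p{z^\ell}.
\]
Hence $h_i^\ell(p)=f_i^\ell(p)$ for such $p$. Define
\[
\lambda_i^\star=\sum_{\ell<L}\kappa^\ell\lambda_i^\ell,\qquad z^\pm=\sum_{\ell<L}\kappa^\ell z^\ell\pm\kappa^Le_1 .
\]
These vectors lie in $B(2n)$, and $\sum_i\lambda_i^\star=0$.

If $\nm{p-\lambda_i^\star}\le\kappa^L$, then $\nm{p^{(L)}}\le1$. Backward induction gives $\nm{p^{(\ell)}}\le2n$ and $\nm{p^{(\ell)}-\lambda_i^\ell}\le2n\kappa$ for all $\ell<L$. So on this ball of prices, $g_i^*$ coincides with the last function of its list, whose gradient is $z^\pm$. Thus $(z^\pm,\lambda^\star)$ satisfies Assumption~\ref{ass} with $R=2n$, and $g_i^*(p)=\ip p{z^\pm}-g_i(z^\pm)$ on the ball. Maximizing $\ip px-g_i^*(p)$ over the ball yields
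\[
g_i(x)\ge g_i(z^\pm)+\ip{\lambda_i^\star}{x-z^\pm}+\kappa^L\nm{x-z^\pm}.
\]

For an $\varepsilon$-consensus, summing these inequalities gives $\kappa^L\sum_i\nm{\bar x_i-z^\pm}\le\varepsilon+2n\varepsilon$. Since $\varepsilon\le n^{-12L}\le n^{-2}\kappa^{2L}$, we obtain
\[
\nm{\bar z-z^\pm}\le(2n+2)\varepsilon\kappa^{-L}<\kappa^L .
\]
But $\nm{z^+-z^-}=2\kappa^L$, so the output fails on at least one of the two instances.\qed

\subsection{Proof of Corollary~\ref{cor:poly}}\label{app:poly}

Play the game of Proposition~\ref{prop:pass} once, and let each agent answer with the earliest maximizer among its points so far. Choose a unit vector $\xi$ orthogonal to $\lambda_1,\dots,\lambda_D$, and set $z^\pm=z^\circ\pm\eta\xi$. By (a) and (b), the answers are valid for the polytopes $\conv(V_i\cup\{z^\pm\})$, with either sign.

In an $\varepsilon$-consensus, write $\bar x_i=(1-\alpha_i)z^\pm+\alpha_iv_i$ with $v_i\in\conv V_i$ and $\alpha_i\in[0,1]$. By (c),
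\[
\eta\sum_i\alpha_i\le-\sum_i\ip{\lambda_i}{\bar x_i-z^\pm}=-\sum_i\ip{\lambda_i}{\bar x_i-\bar z}\le n\varepsilon .
\]
Hence $\nm{\bar z-z^\pm}\le\varepsilon+3n^2\varepsilon/\eta$, which is less than $\eta$ for $\varepsilon=n^{-7}$. This cannot hold for both signs. The bound for proximal agents is Theorem~\ref{thm:upper} with no dual agents and $\lambda_i^\star=0$.\qed

\subsection{Proof of Theorem~\ref{thm:rand}}\label{app:rand}

By averaging, it suffices to give a distribution on instances under which every deterministic protocol succeeds with probability at most $1/10$. Choose a prime $q$ with $q\le\min\{D^{1/4},n^{1/3}\}\le2q$. By the choice of $C$, we may take $q$ larger than any fixed constant. Set $H=\lfloor q/28\rfloor$, $\theta=4/q$, and $\varepsilon=1/n$.

\paragraph{States.}
A \emph{state} $s$ is a polynomial of degree at most $4$ over $\mathbb F_q$. Its \emph{address} $a(s)$ is obtained by dropping the terms of degree $3$ and $4$. There are $q^3$ addresses, each shared by $q^2$ states. Let $\chi(f)\in\{0,1\}^{q^2}$ be the indicator vector of the graph of a polynomial $f$. Then $\nm{\chi(f)}^2=q$, and $0\le\ip{\chi(f)}{\chi(f')}\le4$ for distinct $f,f'$ of degree at most $4$. Encode a state as $\phi(s)=(\chi(a(s)),\chi(s))$.

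A plan is $z=(x_0,\dots,x_H,y)$, with $x_t=(x_t',x_t'')\in\R^{2q^2}$ and $y\in\R^m$. Here $m=n-2q^2(H+1)\ge n/2$. Let $s_0=0$, draw $s_1,\dots,s_H$ independently and uniformly, and put $a_t=a(s_t)$.

\paragraph{Agents.}
Some agents have \emph{doors}. A door of density $\delta$ carries $m$ independent bits, each equal to $1$ with probability $\delta$, independently of all other doors and of the states. If $S$ is the set of positions of its ones and $e_1,\dots,e_m$ is the standard basis, the door has the set
\[
Y=\{e_j-u:\ j\in S,\ u\in[0,2/m]^m\}.
\]
Each agent constrains the blocks named below to the convex hull of the listed points. Its other coordinates range over $[0,1]$.
\begin{description}
\item[Anchor,] on $(x_0,y)$: the single point $(\phi(s_0),0)$.
\item[Guard $t$,] for $1\le t\le H$, on $(x_t,y)$. It has a door of density $1/q$ for each address $a$. The \emph{decoys} of that door are the points $(\phi(s),y)$ with $a(s)=a$ and $y\in Y$. Door $a_t$ also has the \emph{prize} $(\phi(s_t),0)$.
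\item[Relay $(t,a)$,] for $0\le t<H$ and each address $a$, on $(x_t,x_{t+1},y)$. Its \emph{free points} are $(\phi(s),\phi(s'),0)$ with $a(s)\ne a$ and $s'$ arbitrary. It has a door of density $1/8$ for each state $s$ of address $a$. The decoys of that door are $(\phi(s),\phi(s'),y)$ with $s'$ arbitrary and $y\in Y$. If $a=a_t$, door $s_t$ has the prize $(\phi(s_t),\phi(s_{t+1}),0)$.
\end{description}
These are $1+H+Hq^3\le D$ agents, and the remaining ones hold $[-1,1]^n$. All the sets are polytopes in $[-1,1]^n$, and all contain $(\phi(s_0),\dots,\phi(s_H),0)$.

\paragraph{A consensus reveals $s_H$.}
Let $S_t$ be the set of ones of door $a_t$ of guard $t$. Let $S_t'$ be that of door $s_t$ of relay $(t,a_t)$. By Chernoff's bound, except with probability $H(e^{-m/(3q)}+e^{-m/24})$,
\begin{align}
|S_t|\le2m/q\quad\text{and}\quad|S_t'|\le m/4\quad\text{for all }t.\label{eq:sizes}
\end{align}
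Assume \eqref{eq:sizes}. Write $y(S)=\sum_{j\in S}y_j$, and define
\[
U_t=1-\ip{\chi(s_t)}{x_t''}/q,\qquad W_t=1-\ip{\chi(a_t)}{x_t'}/q .
\]
At $x_t=\phi(s)$, the value $U_t$ is $0$ if $s=s_t$ and lies in $[1-\theta,1]$ otherwise. The same holds for $W_t$, according to whether $a(s)=a_t$. We claim that
\begin{align}
(1-2\theta)U_t&\le W_t+y(S_t)&&\text{on the set of guard }t,\label{eq:guard}\\
U_{t+1}&\le3U_t-(2-3\theta)W_t+2y(S_t')&&\text{on the set of relay }(t,a_t).\label{eq:relay}
\end{align}
It suffices to check the listed points. At the prizes both sides vanish.

For \eqref{eq:guard}, the left side is at most $1-2\theta$. A decoy of door $a_t$ has $W_t=0$ and $y(S_t)\ge1-\theta$. Any other decoy has $W_t\ge1-\theta$ and $y(S_t)\ge-\theta$.

For \eqref{eq:relay}, the left side is at most $1$. At a free point, the right side is at least $3(1-\theta)-(2-3\theta)=1$. At a decoy of door $s_t$, it equals $2y(S_t')\ge1$. At any other decoy, $W_t=0$ and the right side is at least $3(1-\theta)-1\ge1$.

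With $S_0=\emptyset$, \eqref{eq:guard} also holds for $t=0$ on the anchor's set. In an $\varepsilon$-consensus, $\bar z$ is within $\varepsilon$ of every set, so $\nm{\bar y}\le\varepsilon$ and $U_0(\bar z)\le\varepsilon$. The functions $U_t$ and $W_t$ are $1$-Lipschitz, and $y(S)$ is $\sqrt n$-Lipschitz. At $\bar z$ we therefore have
\[
W_t\ge(1-2\theta)U_t-4\sqrt n\,\varepsilon,\qquad U_{t+1}\le3U_t-(2-3\theta)W_t+10\sqrt n\,\varepsilon .
\]
Together these give $U_{t+1}\le\gamma U_t+18\sqrt n\,\varepsilon$, where $\gamma=1+7\theta-6\theta^2\in[1,1+28/q]$. As $\gamma^H\le e$ and $H\le n^{1/3}$, we obtain $U_H(\bar z)\le19eH/\sqrt n\le1/2$.

Let $\zeta$ be the projection of the block $x_H''$ of $\bar z$ onto $\{x\ge0:\sum_jx_j=q\}$. That block of every point of guard $H$ lies in this simplex, so the projection moves it by at most $\varepsilon$. Thus, under \eqref{eq:sizes}, success implies
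\begin{align}
\ip{\chi(s_H)}{\zeta}\ge q/4.\label{eq:corr}
\end{align}

\paragraph{How the agents answer.}
Fix a guard or a relay, and a price whose $y$-block is $p$. The coordinates that range over $[0,1]$ are optimized separately. For a door $o$, let $f_o$ be the largest value under the price of the $x$-parts allowed for its decoys. This number does not depend on hidden data, and it bounds the value of any prize of $o$. The largest value of a vector $e_j-u$ is
\[
\pi_j=p_j+\frac2m\sum_l\max\{-p_l,0\}.
\]
By Markov's inequality, $\pi_j\ge0$ for at least $m/2$ indices $j$.

The agent forms the actions ``read bit $j$ of door $o$'', with score $f_o+\pi_j$, and ``open door $o$'', with score $f_o$. Opening a door shows its prize, if there is one. The agent performs the actions by decreasing score, reading before opening in case of a tie. It stops when it reads a $1$ or runs out of actions. It returns the best point among its free points, any prize it saw, and the best decoy for the bit at which it stopped. All remaining ties, for all agents, are broken in a fixed order.

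This answer is optimal, because no action left out scores higher than the decoy at which the agent stopped. The rule has two further properties. A query reads at most one $1$, and a door is opened only after at least $m/2$ of its bits have been read.

\paragraph{The states cannot be learned quickly.}
Let $N=\lfloor m/64\rfloor$ and $T=HN$. Then $T\ge c\,n\min\{D^{1/4},n^{1/3}\}$ for an absolute constant $c>0$. Divide $T$ rounds into stages $1,\dots,H$ of $N$ rounds each.

Consider an \emph{ideal run}, in which during stage $t$ the agents ignore every prize that involves one of $s_t,\dots,s_H$. An agent left with no candidate returns $0$. Through stage $t$, the ideal run and the bits it reads are independent of $(s_t,\dots,s_H)$. The real run coincides with it unless one of the following happens in the ideal run:
\begin{enumerate}
\item[(E1)] for some $1\le t\le H$, door $a_t$ of guard $t$ is opened in stages $1,\dots,t$;
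\item[(E2)] for some $0\le t<H$, door $s_t$ of relay $(t,a_t)$ is opened in stages $1,\dots,t+1$.
\end{enumerate}
Given the states and everything read so far, a bit read for the first time equals $1$ with probability $\delta$. An agent reads at most $T$ ones, so it reads at most $T/\delta$ distinct bits in expectation.

Guard $t$ therefore opens at most $2qT/m$ distinct doors in expectation. The address $a_t$ is uniform among $q^3$ doors and independent of stages $1,\dots,t$. So each $t$ contributes at most $2T/(mq^2)\le H/(32q^2)$ to the probability of (E1).

For (E2) to occur at $t$, either at least $m/4$ bits of the door are read in stages $1,\dots,t$, or at least $m/4$ new bits of it are read in stage $t+1$.
\begin{itemize}
\item The first case requires $t\ge1$. The $q^3$ relays with index $t$ read at most $8Tq^3$ distinct bits in expectation, spread over $q^5$ doors. The door $s_t$ is uniform among these and independent of stages $1,\dots,t$. By Markov's inequality, the probability is at most $(8T/q^2)/(m/4)\le H/(2q^2)$.
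\item In the second case, the first $\lceil m/4\rceil$ new bits read by relay $(t,a_t)$ in stage $t+1$ contain at most $N\le m/64$ ones. By Chernoff's bound, the probability is at most $e^{-m/256}$.
\end{itemize}

Finally, the output of the ideal run is independent of $s_H$, and each coordinate of $\chi(s_H)$ has mean $1/q$. For that output, $\mathbb E\ip{\chi(s_H)}{\zeta}=1$, so \eqref{eq:corr} has probability at most $4/q$. The success probability of the real run is thus at most
\[
\frac{H^2}{q^2}+\frac4q+H\big(e^{-m/256}+e^{-m/(3q)}+e^{-m/24}\big).
\]
Since $H\le q/28$ and $m\ge q^3/2$, this is less than $1/10$ for large $q$.\qed

\end{document}
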